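\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}

\begin{document}

\title{Matching a Clairvoyant Supplier: Renewable Energy Allocation to Consumers with Diverse Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a renewable energy supplier that must serve each request within its own hard deadline, and that buys any shortfall on a spot market. Supply, demand, and prices follow arbitrary sample paths. We ask how much the supplier must lose relative to a clairvoyant who knows the entire future and faces the same deadlines. Group the deadlines into octaves, and let $\rho$ be the largest share of peak demand that falls in one octave. We prove that the minimax loss per unit of peak demand is $(1+o(1))\rho\log_2\log_2(1/\rho)$ times the maximum price, as $\rho\to0$. Thus a wide spread of deadlines makes forecasts asymptotically worthless. The bound is achieved by a simple bidding rule that uses no statistics and receives no extra time, energy, or storage. It also holds when the supplier sets a price for each deadline. Finally, we show that the loss also vanishes with $\rho$ in any fixed-size multi-hop network with hard end-to-end deadlines.
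\end{abstract}

\section{Introduction}

Consumers who can wait for their energy allow a wind or solar plant to ride out periods of low output and high spot prices. Papavasiliou and Oren \cite{pap} formulated the resulting scheduling problem as a dynamic program. This approach needs a probability model, and its state space grows exponentially with the number of deadline classes. Neely, Saber Tehrani, and Dimakis \cite{ntd} gave a Lyapunov algorithm that needs no model and guarantees a worst case delay.

The work in \cite{ntd} obtains this simplicity by changing the benchmark. For i.i.d.\ inputs it compares against the minimum cost of a stable queue. For arbitrary inputs it compares against a policy that looks ahead over frames much shorter than the algorithm's own delay. As its authors point out, neither benchmark is the best cost achievable under the deadlines actually promised. In general that cost cannot be approached. If all requests share one deadline, then every causal algorithm can be made to lose a constant amount per unit of energy. In this paper we show that concentration of the deadlines at one time scale is the \emph{only} obstacle, and we determine how fast the loss disappears as the deadlines spread out.

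Specifically, time is slotted with $t\in\{0,\ldots,T-1\}$. On slot $t$ the plant obtains $s(t)\ge0$ units of energy, which cannot be stored. It can also buy $x(t)\in[0,x_{max}]$ units at price $\gamma(t)$. We measure money so that $0\le\gamma(t)\le1$. Request $j$ arrives on slot $t_j$, asks for $a_j$ units of divisible energy, and has an integer deadline $D_j\ge1$. Its window is $\{t_j,\ldots,t_j+D_j-1\}$, assumed to lie inside the horizon. The amounts $u_j(t)\ge0$ delivered to it vanish outside the window and satisfy:
\begin{equation}\label{eq:model}
\sum_t u_j(t)=a_j,\qquad \sum_j u_j(t)\le s(t)+x(t)
\end{equation}
The total cost is $C=\sum_t\gamma(t)x(t)$. Let $C^*$ be the minimum cost for a supplier who knows all supplies, prices, and requests in advance. We call $(C-C^*)/T$ the \emph{regret}.

Say that request $j$ is in \emph{octave} $k$ if $2^k\le D_j<2^{k+1}$. Suppose the peak arrival rates of the octaves sum to at most $a_{max}$, and none exceeds $\rho a_{max}$. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that the smallest regret a causal algorithm can guarantee is:
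\begin{equation}\label{eq:main}
(1+o(1))\,a_{max}\,\rho\log_2\log_2(1/\rho)\quad\mbox{as }\rho\to0
\end{equation}
Up to a double logarithm, the regret of the whole system is that of its busiest octave. The upper bound holds on every sample path. Hence, under any probability model, it also bounds the gap to the optimal dynamic program. The lower bound holds even for algorithms that know the probability model. We then extend the upper bound to pricing. For networks of $N$ queues we prove a bound of order $\rho\log(N/\rho)$.

The reason is that a request cares only about the lowest price in its window. The time average of this minimum decreases as the window grows, and its total decrease over all window lengths is at most 1. Our algorithm loses money on an octave only to the extent that this average decreases at nearby window lengths. All octaves therefore draw on a single budget.

Earlier guarantees for arbitrary inputs are of two main kinds. The first restricts the benchmark or the adversary, as in universal scheduling \cite{universal}\cite{liang}, or gives the algorithm extra capacity \cite{deng}. The second keeps the true benchmark and accepts a gap that does not vanish. Examples are one-way trading \cite{elyaniv}, its extension to vehicle charging \cite{sun}, and multi-hop deadline scheduling \cite{mao}. For one request with arbitrarily correlated prices, the gap can approach $1/e$ \cite{hill}. Algorithms that compete with the best causal policy under general correlations are given in \cite{cetin}, but they need a simulator of the inputs. We know of no earlier result in which the gap to the clairvoyant closes because the deadlines differ.

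The idea that a bounded monotone quantity cannot change much at every scale is not new. It underlies loose competitiveness in caching \cite{young}, and a similar use of scales appears in selective prediction \cite{drucker}\cite{qiao}. Those results concern one typical or self-chosen scale. Here all scales are present at once and compete for the same energy.

The law (\ref{eq:main}) is asymptotic and converges slowly, since deadlines up to $D$ occupy only about $\log_2D$ octaves. It does not promise small regret when there are only a few classes. Our lower bounds show that no algorithm can make that promise.

Section \ref{sec:alg} presents the algorithm and its analysis, and Section \ref{sec:pricing} adds pricing. Section \ref{sec:lower} gives the matching lower bound. Section \ref{sec:network} treats networks.

\section{The Bidding Algorithm}\label{sec:alg}

We assume there are constants $\bar a_k$ such that at most $\bar a_k$ units of octave $k$ arrive on any slot, where:
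\begin{equation}\label{eq:rates}
\sum_{k\ge0}\bar a_k\le a_{max}\le x_{max},\qquad \bar a_k\le\rho a_{max}\;\;\forall k
\end{equation}
The condition $x_{max}\ge a_{max}$ is the one used in \cite{ntd}, and we allow $x_{max}=\infty$. Nothing else is assumed. Define $R(\rho)$ as the infimum, over causal and possibly randomized algorithms, of the supremum of $\expect{C-C^*}/(a_{max}T)$ over all $T$, $x_{max}$, and inputs that satisfy (\ref{eq:rates}).

\subsection{An Internal Market}

On each slot, every waiting request holds a \emph{bid} $\beta_j(t)\in[0,1]$. Bids are internal variables of the supplier. Some requests are marked as \emph{due}, and these bid 1.

The slot is cleared as follows. Line up the due requests first, then the others in order of decreasing bid. Serve the line in order, first from $s(t)$ and then from purchases. Stop purchasing when the line is empty, when $x_{max}$ is reached, or when the next bid is less than $\gamma(t)$. Define the \emph{clearing price}:
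\[
\lambda(t)=\max\left[\gamma(t)1_{\{x(t)>0\}},\;\max_{j\ \mathrm{unfinished}}\beta_j(t)\right]
\]
where an empty maximum is 0. Let $u(t)=\sum_ju_j(t)$.

\begin{lem}\label{lem:market} (Clearing Prices)

a) A request that receives energy on slot $t$ has $\beta_j(t)\ge\lambda(t)$. A request left unfinished has $\beta_j(t)\le\lambda(t)$.

b) If $0\le x^*\le x_{max}$ and $u^*\le s(t)+x^*$, then:
\begin{equation}\label{eq:lagrange}
\gamma(t)x(t)-\lambda(t)u(t)\le\gamma(t)x^*-\lambda(t)u^*
\end{equation}
\end{lem}
\begin{IEEEproof}
A served request bids at least as much as any unfinished one. If $x(t)>0$, the last request served bids at least $\gamma(t)$, and so do all earlier ones. This gives (a).

For (b), omit the argument $t$. If $\lambda>0$, then a request is unfinished or a purchase was made, so $u=s+x$. If $\lambda>\gamma$, an unfinished bid exceeds $\gamma$, so $x=x_{max}$. If $\lambda<\gamma$, then $x=0$. Hence:
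\[
\gamma x-\lambda u=(\gamma-\lambda)x-\lambda s\le(\gamma-\lambda)x^*-\lambda s
\]
The right-hand side is at most $\gamma x^*-\lambda u^*$.
\end{IEEEproof}

Let $\Lambda_j=\sum_t\lambda(t)u_j(t)$, and let $p_j$ be the minimum of $\lambda(t)$ over the window of $j$. Applying (\ref{eq:lagrange}) to the clairvoyant decisions and summing over $t$ gives:
\begin{equation}\label{eq:reduce}
C-C^*\le\sum_j(\Lambda_j-a_jp_j)
\end{equation}
It therefore suffices to bid well against an arbitrary sequence $\lambda(t)$. The dependence of $\lambda(t)$ on our own bids plays no further role.

\subsection{The Bidding Rule}

Set $\lambda(t)=0$ outside the horizon, and define the sliding minimum:
\[
m_n(t)=\min[\lambda(t),\ldots,\lambda(t+n-1)]
\]
The algorithm has two parameters, a number $\theta>1$ and a power of two $L\ge2$. It treats a request $j$ of octave $k$ as follows, where $n=2^k$.
\begin{itemize}
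\item (Quote) Record $\pi_j=m_n(t_j-n)$, the lowest clearing price of the previous $n$ slots.
\item (Short deadlines) If $n<L$, the request is due on arrival.
\item (Rising bids) Otherwise, divide the first $n$ slots of the window into $L$ stages of equal length. In stage $i\in\{1,\ldots,L\}$ the request bids:
\[
\beta_j(t)=\min[1,\;\pi_j+\theta^{\,i-L}]
\]
It becomes due at the start of stage $L$.
\end{itemize}
Each slot requires one sort and one sliding minimum per octave. The horizon $T$ need not be known.

\begin{thm}\label{thm:upper} (Performance Analysis)

a) On every sample path that satisfies (\ref{eq:rates}), all deadlines are met and:
\begin{equation}\label{eq:upper}
\frac{C-C^*}{a_{max}T}\le\rho\,[\theta\log_2(2L)+2]+\theta^{1-L}
\end{equation}

b) Let $\rho\le1/4$ and $\ell=\log_2\log_2(1/\rho)$. Then:
\[
R(\rho)\le\rho\,(\ell+\log_2\ell+10)
\]

c) Suppose arrivals are bursty, so that $\bar a_k$ bounds only the average arrival rate of octave $k$ over any $2^k$ consecutive slots. If $x_{max}\ge2a_{max}$, a variant of the algorithm meets all deadlines and satisfies (\ref{eq:upper}) with right-hand side $2\rho[\theta\log_2(2L)+3]+\theta^{1-L}$.
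\end{thm}

\subsection{Proof of Theorem \ref{thm:upper}}

Define $M_n=\sum_{t\in\mathbb Z}m_n(t)$. Then $T\ge M_1\ge M_2\ge\cdots\ge0$. For any integers $e,f\ge0$ we have:
\begin{equation}\label{eq:telescope}
\sum_{k\ge0}\left(M_{\max[1,2^{k-e}]}-M_{2^{k+f}}\right)\le(e+f)T
\end{equation}
Indeed, each difference $M_{2^i}-M_{2^{i+1}}$ is counted for at most $e+f$ values of $k$, and these differences sum to at most $T$. Inequality (\ref{eq:telescope}) is the budget that the octaves share.

\begin{lem}\label{lem:key} (Quotes and Markups)
Consider any set of requests that brings at most $\alpha$ units to each octave on each slot. Summing over this set, we have:
\begin{align}
\sum_ja_j(\pi_j-p_j)^+&\le2\alpha T\label{eq:quote}\\
\sum_j(\Lambda_j-a_j\pi_j)&\le\alpha T\theta\log_2(2L)+\theta^{1-L}\sum_ja_j\label{eq:markup}
\end{align}
Inequality (\ref{eq:quote}) holds whether or not these requests are submitted to the market.
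\end{lem}
\begin{IEEEproof}
Let $j$ be in octave $k$, with $n=2^k$. The $4n$ slots that start at $t_j-n$ contain the window of $j$ and the slots that define $\pi_j$. Thus:
\[
(\pi_j-p_j)^+\le m_n(t_j-n)-m_{4n}(t_j-n)
\]
The right-hand side is non-negative for every value of $t_j$. So octave $k$ contributes at most $\alpha(M_n-M_{4n})$, and (\ref{eq:telescope}) gives (\ref{eq:quote}).

To prove (\ref{eq:markup}), let $b=\max[1,n/L]$ and define:
\[
g_k(t)=m_b(t)-m_{2n}(t+b-2n)
\]
The two minima are over intervals that end on the same slot. Hence $g_k(t)\ge0$ and $\sum_tg_k(t)=M_b-M_{2n}$. We claim that:
\begin{equation}\label{eq:octave}
\sum_{j\ \mathrm{in\ octave}\ k}\left[\Lambda_j-a_j(\pi_j+\theta^{1-L})\right]\le\alpha\theta\sum_tg_k(t)
\end{equation}
If $n<L$, the request is served on arrival. Then $\Lambda_j-a_j\pi_j=a_j(\lambda(t_j)-\pi_j)\le a_jg_k(t_j)$, and (\ref{eq:octave}) follows.

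Now let $n\ge L$. Let $I$ be the first stage $i$ such that either $j$ is finished by the end of stage $i$, or $\pi_j+\theta^{i-L}\ge1$. By Lemma \ref{lem:market}(a), $j$ receives energy only on slots with $\lambda(t)\le\pi_j+\theta^{I-L}$. Therefore:
\begin{equation}\label{eq:stages}
\Lambda_j\le a_j\Big[\pi_j+\theta^{1-L}+\sum_{i=1}^{I-1}(\theta-1)\theta^{i-L}\Big]
\end{equation}
Fix a stage $i<I$, which starts on slot $t=t_j+(i-1)b$. Request $j$ bids $\pi_j+\theta^{i-L}$ throughout this stage and is left unfinished. Lemma \ref{lem:market}(a) gives $m_b(t)\ge\pi_j+\theta^{i-L}$. Since $t_j<t+b\le t_j+n$, the $2n$ slots before $t+b$ include those that define $\pi_j$. So $m_{2n}(t+b-2n)\le\pi_j$, and hence:
\[
g_k(t_j+(i-1)b)\ge\theta^{i-L}
\]
For a fixed $i$, at most $\alpha$ units of octave $k$ start stage $i$ on any one slot. By (\ref{eq:stages}), the left-hand side of (\ref{eq:octave}) is therefore at most:
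\[
\alpha\sum_t\sum_{i=1}^{L-1}(\theta-1)\theta^{i-L}\,1_{\{\theta^{i-L}\le g_k(t)\}}
\]
The inner sum is geometric with largest term at most $(\theta-1)g_k(t)$, so it is at most $\theta g_k(t)$. This proves (\ref{eq:octave}). Summing over $k$ and using (\ref{eq:telescope}) with $e=\log_2L$ and $f=1$ gives (\ref{eq:markup}).
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:upper} part (a))
A request of octave $k$ becomes due inside its window, at a lag after arrival that depends only on $k$. Hence at most $\sum_k\bar a_k\le x_{max}$ units become due on any slot. By induction on $t$, each due request is finished on the slot it becomes due, and so all deadlines are met. Next, write:
\[
\Lambda_j-a_jp_j=(\Lambda_j-a_j\pi_j)+a_j(\pi_j-p_j)
\]
Now (\ref{eq:upper}) follows from (\ref{eq:reduce}) and Lemma \ref{lem:key}, with $\alpha=\rho a_{max}$ and $\sum_ja_j\le a_{max}T$.
\end{IEEEproof}

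\begin{IEEEproof} (Theorem \ref{thm:upper} part (b))
Take $\theta=1+1/\ell$, and let $L$ be the least power of two with $L\ge1+\ell2^\ell$. Since $\ell\ge1$ we have $\theta^\ell\ge2$, and so $\theta^{1-L}\le2^{-2^\ell}=\rho$. Also $\log_2(2L)\le\ell+\log_2\ell+3\le4\ell$. Thus $\theta\log_2(2L)\le\ell+\log_2\ell+7$, and we substitute into (\ref{eq:upper}).
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:upper} part (c))
Split each request with $n=2^k\ge2$ into $n/2$ equal pieces. Release one piece on each slot $\tau\in\{t_j,\ldots,t_j+n/2-1\}$, give it deadline $n/2$, and run the algorithm on the pieces. Requests with $D_j=1$ are left whole and contribute zero to (\ref{eq:reduce}).

The pieces bring at most $2\bar a_k$ units per slot to octave $k-1$. So at most $2a_{max}$ units become due on a slot, all deadlines are met, and (\ref{eq:markup}) holds for the pieces with $\alpha=2\rho a_{max}$. The quote of the piece released on slot $\tau$ exceeds the value $p_j$ of the original request by at most $m_{n/2}(\tau-n/2)-m_{4n}(\tau-n/2)$. By (\ref{eq:telescope}), these terms weighted by size total at most $3\alpha T$. Finally, the possible arrival slots of octave $k$ are covered by $\lfloor T/n\rfloor$ intervals of length $n$, so again $\sum_ja_j\le a_{max}T$.
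\end{IEEEproof}

\section{Pricing by Deadline}\label{sec:pricing}

Now let the supplier influence demand. Customer $j$ arrives on slot $t_j$ with deadline $D_j$ and a compact set of options $\mathcal O_j\subseteq[0,a_j]\times\mathbb R$. Option $(y,B)$ commits the supplier to deliver $y$ units within the window, and yields benefit $B$. One option must be chosen on arrival. The bounds (\ref{eq:rates}) apply to the maximum amounts $a_j$. The objective is $\phi=\sum_jB_j-C$, and $\phi^*$ denotes its clairvoyant maximum over options and schedules.

The algorithm chooses the option $(y_j,B_j)$ that maximizes $B-\pi_jy$, where $\pi_j$ is the quote. It then serves $y_j$ units by the bidding rule. Two cases are of interest.
\begin{itemize}
\item (Profit) A continuous demand function $F_j(p)$ is known on arrival. The options are $(0,0)$ and $(F_j(p),pF_j(p))$ for $0\le p\le p_{max}$. The supplier then maximizes $F_j(p)(p-\pi_j)$. This is the pricing rule of \cite{ntd}, with the quote in place of the scaled queue backlog.
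\item (Welfare) The options are $(y,U_j(y))$ for a private utility function $U_j$. The supplier posts the unit price $\pi_j$, and the customer makes the required choice herself.
\end{itemize}

\begin{thm}\label{thm:pricing}
On every sample path, all commitments are met and:

a) $(\phi^*-\phi)/(a_{max}T)$ is at most the right-hand side of (\ref{eq:upper}).

b) Payments at the quoted prices nearly cover the cost:
\[
C-\sum_j\pi_jy_j\le a_{max}T\left[\rho\theta\log_2(2L)+\theta^{1-L}\right]
\]
\end{thm}
\begin{IEEEproof}
Feasibility is unchanged because $y_j\le a_j$. Let $(y_j^*,B_j^*)$ be the clairvoyant options, and let $C^*$ be the cost of serving them. Our choice ensures $B_j^*-B_j\le\pi_j(y_j^*-y_j)$. Lemma \ref{lem:market}(b) gives $C-C^*\le\sum_j(\Lambda_j-y_j^*p_j)$. Adding these:
\[
\phi^*-\phi\le\sum_jy_j^*(\pi_j-p_j)+\sum_j(\Lambda_j-y_j\pi_j)
\]
Part (a) follows from Lemma \ref{lem:key}. For (b), use (\ref{eq:lagrange}) with $x^*=u^*=0$ to get $C\le\sum_j\Lambda_j$, and apply (\ref{eq:markup}).
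\end{IEEEproof}

The quotes posted on a given slot are non-increasing in the deadline, so in the welfare case no customer gains by understating her flexibility. (We take arrival times to be non-strategic.) Deadline-differentiated prices were studied by Bitar and Xu \cite{bitar} for a market that clears once and has a fixed price of firm supply. Theorem \ref{thm:pricing} gives an approximately efficient tariff for a repeated market with arbitrary prices.

\section{A Matching Lower Bound}\label{sec:lower}

The following bounds hold for every causal algorithm, even one that knows the law of the input. Both use $s(t)=0$, and both hold for arbitrarily large $T$.

\begin{thm}\label{thm:lower} (Lower Bounds)

a) Fix any $(\bar a_k)$ and $x_{max}$ that satisfy (\ref{eq:rates}), and any $k\ge1$. There is a random input for which $\expect{C-C^*}\ge\bar a_kT/12$.

b) Let $h\ge8$ and $P\ge2h$ be powers of two, let $m\ge h^{2P}$, and let $x_{max}=\infty$. On every slot, let $\alpha$ units arrive with each deadline $1,2,4,\ldots,2^{m-1}$ that fits in the horizon. There is a random price process for which:
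\[
\expect{C-C^*}\ge\alpha T\,(1-6/h)\log_2(P/h)
\]

c) As $\rho\to0$, with $\ell=\log_2\log_2(1/\rho)$, we have:
\[
R(\rho)=\rho\,[\ell+O(\log\ell)]
\]
\end{thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Part (a) shows that a constant share of flexible demand in one octave always forces constant regret. Part (c) is the law (\ref{eq:main}).

These results also give a prophet inequality for arbitrarily correlated sequences. Let $(\gamma(t))_{t\in\mathbb Z}$ be stationary with values in $[0,1]$. Define:
\[
G_n=\inf_\tau\expect{\gamma(\tau)}-\expect{\min_{0\le t<n}\gamma(t)}
\]
where $\tau\in\{0,\ldots,n-1\}$ ranges over stopping times that may use the whole past. A single $G_n$ can be of constant size, but this cannot happen at many scales.

\begin{cor}
As $m\to\infty$, the supremum of $\sum_{k<m}G_{2^k}$ over all such sequences is $(1+o(1))\log_2\log_2m$.
\end{cor}
\begin{IEEEproof}
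Use the demand of Theorem \ref{thm:lower}(b) with $\alpha=1$, so that $\rho=1/m$ and $a_{max}=m$. Causal service of a request is a randomized stopping rule, so a request with deadline $n$ adds at least $G_n$ to $\expect{C-C^*}$. Letting $T\to\infty$ in Theorem \ref{thm:upper} gives the upper bound. For the lower bound, extend the process of Appendix A to all integer times, and shift it by a uniformly random fraction of its longest period. The result is stationary, and the bounds in Appendix A hold even if the shift is revealed.
\end{IEEEproof}

\section{Network Models}\label{sec:network}

The effect is not special to a single plant. Consider $N$ queues $v\in\{1,\ldots,N\}$ and an exit node 0. A queue may represent a site, or a node and destination pair in a data network. Each request enters at some queue and should reach the exit within its window.

On slot $t$ the controller observes a nonempty compact convex set $\Gamma_t$ of non-negative link rate matrices, and a continuous convex cost function $c_t$. It picks $\mu\in\Gamma_t$, pays $c_t(\mu)$, and moves at most $\mu_{vw}$ units from $v$ to $w$. A unit may cross several links in one slot. Any unit can be \emph{dropped} (or served from a backup) at cost 1, and a unit that misses its deadline must be dropped. The total cost $C$ includes these charges.

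The sequences $\Gamma_t$ and $c_t$ are arbitrary. At each queue and on each slot, the new arrivals and all incoming and outgoing rates sum to at most $\mu_{max}$. Let $a_{v,k}(t)$ be the amount of octave $k$ that enters at $v$ on slot $t$. We assume:
\[
\sum_{v,k}a_{v,k}(t)\le a_{max},\qquad\sum_v\max_ka_{v,k}(t)\le\rho a_{max}
\]

We use the drift-plus-penalty method \cite{now}, and minimize the exact drift as in \cite{liu}. Let $Q_{v,D}(t)$ be the amount at queue $v$ whose original deadline is $D$. When a unit misses its deadline we pay for the drop, but leave a placeholder in the queues that is treated like real traffic. Define:
\[
\langle Q,Q'\rangle=\sum_v\sum_{D,D'}\frac{Q_{v,D}\,Q'_{v,D'}}{\max[D,D']},\quad\Phi(Q)=\tfrac12\langle Q,Q\rangle
\]
This form is known from the analysis of weighted completion times \cite{cole}. It is positive semidefinite because:
\[
\langle Q,Q\rangle=\sum_v\int_0^1\Big(\sum_{D\le1/z}Q_{v,D}\Big)^2dz
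\]
It couples all deadlines at a queue, which keeps our bounds independent of the number of classes.

Fix $V>0$. On each slot, choose $\mu\in\Gamma_t$, drops $d_{v,D}\ge0$, and flows $f_{vw,D}\ge0$ with $\sum_Df_{vw,D}\le\mu_{vw}$, to solve:
\begin{equation}\label{eq:program}
\mbox{Minimize:}\;\;\Phi(Q(t+1))+V\Big[c_t(\mu)+\sum_{v,D}d_{v,D}\Big]
\end{equation}
Here $D$ ranges over the deadlines seen so far, and $Q(t+1)=Q(t)+A(t)-U(t)$. The vector $A(t)$ holds the new arrivals, and $U(t)$ is the net outflow:
\[
U_{v,D}(t)=d_{v,D}+\sum_wf_{vw,D}-\sum_wf_{wv,D}
\]
We impose no sign constraint on $Q(t+1)$. Appendix B shows that it is automatically non-negative.

The \emph{wait} of a unit is the number of slots at whose end it is in the network. Call a schedule \emph{$K$-hurried} if every unit with deadline $D$ waits at most $D/K$ slots.

\begin{thm}\label{thm:network} (Networks)

a) Let $K\ge1$ and $V=\sqrt{2\mu_{max}a_{max}/(NK)}$. On every sample path, and for every $K$-hurried clairvoyant schedule with cost $C'$:
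\[
\frac{C-C'}{T}\le\sqrt{\frac{8N\mu_{max}a_{max}}{K}}
\]

b) In part (a), let $K\ge1$ be the least power of two with $K\ge8N\mu_{max}/(\rho^2a_{max})$. Then, against the clairvoyant optimum with the true deadlines:
\[
\frac{C-C^*}{a_{max}T}\le\rho\,(\log_2K+2)
\]

c) With $\mu_{max}=3a_{max}$, the following hold for every causal algorithm. For $N=1$ and each integer $K\ge2$, there is a random input with $\expect{C-C'}/T\ge a_{max}/(32\sqrt K)$. For $N=2^{i+1}+1$ and integer $1\le i\le1/\rho$, there is a random input with $\liminf_{T\to\infty}\expect{C-C^*}/(a_{max}T)\ge\rho i/2$.
\end{thm}
\begin{IEEEproof}
See Appendix B for (a) and (b), and Appendix C for (c).
\end{IEEEproof}

When $\mu_{max}=O(a_{max})$, the normalized regret is thus $O(\rho\log(N/\rho))$. By part (c), this order is optimal when $N$ grows as a positive power of $1/\rho$. For fixed $N\ge2$ we do not know if the factor $\log(1/\rho)$ can be reduced. Part (a) needs no diversity at all. It complements the worst case delay guarantees of \cite{ntd}\cite{worstcase} by allowing each request its own deadline, and its rate $1/\sqrt K$ is optimal.

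\section{Conclusions}

We determined the worst case value of perfect forecasts to a renewable supplier with hard deadlines, including the leading constant as $\rho\to0$. Up to a double logarithm, this value is set by the demand in the busiest octave of deadlines. It can be attained by quoting each request the lowest recent price on its own time scale and then raising its bid geometrically. The same quotes give a nearly efficient tariff, and a similar law holds in multi-hop networks.

The lower bound with the sharp constant uses unlimited spot purchases. It remains open whether the double logarithm is needed when supply and purchases are both $O(a_{max})$ per slot. Our results are worst case bounds, and we have not tested the algorithms on market data.

\section*{Appendix A -- Proof of Theorem \ref{thm:lower}}

We use the following fact. Suppose $X(t)$ is a bounded martingale over the window of request $j$, and let $t'$ be the last slot of the window. For any causal service:
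\begin{equation}\label{eq:martingale}
\expect{\sum_tu_j(t)X(t)}=\expect{a_jX(t')}=a_j\expect{X(t_j)}
\end{equation}
The first equality holds because $u_j(t)$ is known on slot $t$, so that $\expect{u_j(t)X(t)}=\expect{u_j(t)X(t')}$. The same identity holds conditionally on any event known on slot $t_j$. Note also that $C\ge\sum_{j,t}\gamma(t)u_j(t)$ when $s(t)=0$.

\emph{Part (a).} Let $n=2^k$, and use independent periods of $3n/2$ slots. On each of the first $n/2$ slots, the price is $1/2$ and $\bar a_k$ units arrive with deadline $n$. For the rest of the period there are no arrivals, and the price stays at 0 or at 1 according to a fair coin. Every window ends within its period, so by (\ref{eq:martingale}) a causal algorithm pays at least $1/2$ per unit on average. The clairvoyant serves each request on arrival or $n/2$ slots later, and pays $1/4$ on average. Requests arrive on one third of the slots, which gives $\bar a_kT/12$.

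\emph{Part (b).} Let $\xi=h^{-P-1}$ and $H=(h-2)h^P$, so that $H\xi=1-2/h$. The price is built from $H$ independent layers:
\[
\gamma(t)=\min\Big[1,\;\sum_{g=0}^{H-1}X_g(t)\Big]
\]
Layer $g$ is constant on \emph{blocks} of $P^g$ slots. It restarts independently in each \emph{period} of $P$ blocks, with blocks and periods aligned at slot 0. In block 0 of a period, $X_g=\xi$. At the start of each of the blocks $1,\ldots,P-2$, it is multiplied by $h$ with probability $1/h$, and set to 0 otherwise. In block $P-1$ it is 0. Thus $X_g$ is a martingale over blocks $0,\ldots,P-2$, and $X_g\le\xi h^{P-2}=h^{-3}$. We let the algorithm observe the current value of every layer, and take $T$ to be a multiple of $P^H$.

Assign to layer $g$ the deadlines $2^qP^g$ for $1\le q\le\log_2(P/h)$. Different layers receive different deadlines. All of them occur in the demand, because they are less than $P^H$ and $H\log_2P\le h^{2P}\le m$.

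Fix one of these deadlines, and a request that arrives in block $i\le P-2-P/h$ of a period of layer $g$. Such blocks make up a fraction at least $1-2/h$ of all slots. The window of the request ends no later than block $P-2$. It contains the last slots of blocks $i$ and $i+1$.

The sum $Y=\sum_{g'>g}X_{g'}$ is constant over the window and independent of $X_g$. It has mean at most $1-2/h$, and variance at most $H\xi h^{-3}\le h^{-3}$. By Chebyshev's inequality, the event $\mathcal E=\{Y\le1-1/h\}$ has probability at least $1-1/h$.

On $\mathcal E$ we have $Y+X_g(t)\le1$, so $\gamma(t)\ge Y+X_g(t)$ throughout the window. Equality holds on the last slot of each block of layer $g$, because every lower layer is then in the final block of its period.

Now condition on $Y$, with $\mathcal E$ true. By (\ref{eq:martingale}), the algorithm pays at least $Y+\xi$ per unit on average. The clairvoyant pays at most $Y$ plus the smaller of the values of $X_g$ in blocks $i$ and $i+1$. That smaller value has mean $\xi/h$. So the expected excess cost is at least $\xi(1-1/h)$ per unit.

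Since $x_{max}=\infty$, the clairvoyant serves every request at the lowest price in its window. The excess cost of each request is therefore non-negative on every sample path, and we may ignore all other requests and outcomes. Summing over layers, deadlines, and arrival slots:
\begin{align*}
\expect{C-C^*}&\ge\alpha T\,H\xi\,(1-2/h)(1-1/h)^2\log_2(P/h)\\
&\ge\alpha T\,(1-6/h)\log_2(P/h)
\end{align*}

\emph{Part (c).} Take $m=\lfloor1/\rho\rfloor$ and $\alpha=\rho a_{max}$. Let $h$ be the power of two in $[\ell,2\ell)$, and let $P$ be the largest power of two with $P\le2^\ell/(2\log_2h)$. The integer $h^{2P}$ is at most $2^{2^\ell}=1/\rho$, so it is at most $m$. For small $\rho$ we also have $h\ge8$ and $P\ge2h$. Since $\log_2(P/h)=\ell-O(\log\ell)$, part (b) gives $R(\rho)\ge\rho[\ell-O(\log\ell)]$. The upper bound is Theorem \ref{thm:upper}(b).

\section*{Appendix B -- Proof of Theorem \ref{thm:network}(a) and (b)}

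\begin{lem}\label{lem:network}
Starting from empty queues, every solution of (\ref{eq:program}) has the following properties at every queue $v$:

a) $Q_{v,D}(t+1)\ge0$ for all $D$.

b) $\sum_DQ_{v,D}(t+1)/D\le V$.

c) The drops and outgoing flows sum to at most $\mu_{max}$.
\end{lem}
\begin{IEEEproof}
We use induction on $t$. For $z\ge0$ define:
\[
\psi_v(z)=\sum_DQ_{v,D}(t+1)\min[z,1/D]
\]
At the exit, set $\psi_0=0$ and $Q_{0,D}=0$. The function $\psi_v$ is piecewise linear, vanishes at 0, and is constant after its last breakpoint. Its slope falls by $Q_{v,D}(t+1)$ at $z=1/D$. The partial derivative of $\Phi$ in coordinate $(v,D)$ is $\psi_v(1/D)$.

Optimality in $d_{v,D}$ gives $\psi_v(1/D)\le V$, with equality if $d_{v,D}>0$. Hence $\psi_v(z)\le V$ for all $z$, and $z=1$ gives (b). If $d_{v,D}>0$, then $1/D$ maximizes $\psi_v$. The slope cannot rise at a maximum, so $Q_{v,D}(t+1)\ge0$.

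Next suppose $f_{vw,D}>0$. This flow could be reduced, or its link rate could be given to another class. So the value of $\psi_v-\psi_w$ at $1/D$ is at least 0, and at least its value at every other breakpoint. Thus $1/D$ maximizes $\psi_v-\psi_w$, which gives $Q_{v,D}(t+1)\ge Q_{w,D}(t+1)$.

Consider the set of queues where $Q_{v,D}(t+1)<0$. We have shown that class $D$ is not dropped in this set and does not flow out of it. The total class $D$ backlog of the set therefore cannot have decreased, and it was non-negative before. So the set is empty, proving (a). In particular, the flows decompose into paths that move units actually present, together with cycles that can be ignored.

For (c), suppose there are drops at $v$. Let $D$ be the largest deadline dropped, and let $z=1/D$. Then $\psi_v(z)=V$, and the corresponding value on the previous slot was at most $V$. Each dropped unit lowers $\psi_v(z)$ by exactly $z$. Each entering unit raises it by at most $z$, and outgoing flow does not raise it. So the drops are at most the new arrivals plus the incoming flow, and (c) follows from the definition of $\mu_{max}$.
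\end{IEEEproof}

\emph{Part (a).} Let $\kappa(t)$ be the bracketed cost in (\ref{eq:program}). Let $\kappa'(t)$, $U'(t)$, $Q'(t)$ be the cost, net outflow, and backlog of the hurried schedule. Its decisions are feasible for the convex program (\ref{eq:program}), because that program has no backlog constraints. First order optimality gives:
\[
V[\kappa(t)-\kappa'(t)]\le\langle Q(t+1),U(t)-U'(t)\rangle
\]
Put $\Delta(t)=Q(t)-Q'(t)$, so that $U(t)-U'(t)=\Delta(t)-\Delta(t+1)$. We split $Q(t+1)$ as $\Delta(t+1)+Q'(t+1)$. Convexity of $\Phi$ gives:
\[
\langle\Delta(t+1),U(t)-U'(t)\rangle\le\Phi(\Delta(t))-\Phi(\Delta(t+1))
\]
By Lemma \ref{lem:network}(c) and the bound on incoming rates, $\sum_D(U_{v,D}-U'_{v,D})^+\le2\mu_{max}$ for each $v$. Since $Q'\ge0$:
\[
\langle Q'(t+1),U(t)-U'(t)\rangle\le2\mu_{max}\sum_{v,D}\frac{Q'_{v,D}(t+1)}{D}
\]
When the last sum is added over $t$, each unit contributes its wait divided by its deadline, which is at most $1/K$. Using $\Delta(0)=0$ and $\Phi\ge0$, we obtain:
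\[
\sum_t\kappa(t)\le C'+\frac{2\mu_{max}a_{max}T}{VK}
\]
It remains to pay for missed deadlines. A unit that misses deadline $D$ has waited $D$ slots, so it contributes at least 1 to $\sum_t\sum_{v,D}Q_{v,D}(t+1)/D$. By Lemma \ref{lem:network}(b), at most $NVT$ units do so. Hence:
\[
\frac{C-C'}{T}\le\frac{2\mu_{max}a_{max}}{VK}+NV
\]
Substituting the value of $V$ proves part (a).

\emph{Part (b).} We convert the optimal clairvoyant schedule into a $K$-hurried one. Fix a queue $v$ and a slot $t$. Let $\alpha=\max_ka_{v,k}(t)$ and $\sigma=\alpha(\log_2K+1)$. Arrange the units that enter at $v$ on slot $t$ along an interval that starts at 0, in order of increasing deadline.

Any $\log_2K+1$ consecutive octaves occupy length at most $\sigma$. So for almost every $y$ such that $y+\sigma$ is in the interval, the octave at position $y+\sigma$ exceeds the octave at $y$ by at least $\log_2K+1$. The deadline at $y+\sigma$ is then more than $K$ times the deadline at $y$.

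Drop the units at positions below $\sigma$ on arrival. Let the unit at $y+\sigma$ follow the route and timing that the optimal schedule gives to the unit at $y$, including a drop if there is one. Do this for all $v$ and $t$, and keep the same link rates. No link carries more flow than before, so the new schedule is feasible, and it is $K$-hurried. Its extra cost is at most $\sigma$ for each pair $(v,t)$. Therefore:
\[
C'\le C^*+\rho a_{max}T(\log_2K+1)
\]
For the stated $K$, part (a) gives $C\le C'+\rho a_{max}T$. Adding these inequalities proves part (b).

\section*{Appendix C -- Proof of Theorem \ref{thm:network}(c)}

For the first claim, the single queue has an exit link of rate $\mu\in[0,2a_{max}]$ with cost $\gamma(t)\mu$. Use independent periods of $2K$ slots. On each of the first $K$ slots, $a_{max}$ units arrive with deadline $K$. Let $h=\lceil\sqrt{2K}\rceil\le2\sqrt K$. The price starts at $1/2$ and takes $K$ fair steps of size $1/(2h)$, stopping early if it reaches 0 or 1. It then stays fixed for the rest of the period.

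The variance of the price is at most $K/(4h^2)\le1/8$, so it reaches an endpoint with probability at most $1/2$. A drop costs at least $\gamma(t)$, so by (\ref{eq:martingale}) a causal algorithm pays at least $1/2$ per unit on average. The schedule that serves each request on the cheaper of its first two slots is $K$-hurried. It saves $1/(2h)$ per unit with probability at least $1/4$. Requests arrive on half of the slots, so the expected gap per slot is at least $a_{max}/(16h)\ge a_{max}/(32\sqrt K)$.

For the second claim, let $r=2^i$. The network has one source and $r$ pairs of relays. Links have zero cost, and have rate up to $a_{max}$ when available. On each slot, $\rho a_{max}$ units enter the source with each of the $i$ deadlines $2,4,\ldots,r$ that fits in the horizon. On slot $t$ the source can send to either relay of pair $t\bmod r$. One relay of pair $(t-1)\bmod r$, chosen by a fair coin that is revealed on slot $t$, can send to the exit. No other link is available.

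The clairvoyant sends each unit to the correct relay on arrival and pays nothing. A causal algorithm must place a unit in a relay before the coin is revealed. If the choice is wrong, the next chance to leave that relay comes $r$ slots later, which is after the deadline. Each unit is therefore dropped with probability at least $1/2$, and the claim follows.

\end{document}
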